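# A SPEED LIMIT FOR REACHING THE ANALYTIC CENTER WITH A BFGS INTERIOR POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under strict complementarity, the BFGS primal-dual algorithm of Armand, Gilbert, and Jan-Jégou converges to the analytic center of the solution set if each barrier problem is solved to accuracy $o(\mu)$. We ask whether one iteration per barrier problem suffices when $\mu$ is multiplied by a fixed factor $\theta$ and the matrix is carried over. We treat smooth, strictly feasible, strictly complementary convex problems with a strongly concave constraint, in which the objective and the constraints active at every solution are affine. Linear programs with an inactive ball constraint are examples. The analysis is local, with bounded initial matrices that essentially overestimate the Hessian. With exact Hessians, every $\theta$ leads to the center. With BFGS, the answer depends on the dimension $d$ of the solution set. Halving $\mu$ every $1.3d$ iterations always leads to the center. Halving it every $d-1$ iterations or faster can lead to another solution, except possibly for finitely many $\theta$. For $d=2$ the worst-case threshold is exactly $\theta=(\sqrt5-1)/2$. For $\theta<(3-\sqrt5)/2$, the center is missed from an open set of starts on every problem of the class with $d\ge2$.

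**Key words.** analytic center, BFGS update, convex programming, interior point algorithm, Pick matrix, primal-dual method

**AMS subject classifications.** 90C25, 90C51, 90C53

## 1. Introduction.

This paper deals with the convex problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $c:\mathbb R^n\to\mathbb R^m$ has concave components. Its Lagrangian is $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$. Given $\mu>0$ and a strictly feasible pair $z=(x,\lambda)$, meaning $(c(x),\lambda)>0$, the algorithm of Armand, Gilbert, and Jan-Jégou [2] solves

$$M\delta-\nabla c(x)\lambda^+=-\nabla f(x),\qquad \lambda_i\nabla c_i(x)^\top\delta+c_i(x)\lambda_i^+=\mu\quad(1\le i\le m) \tag{1.2}$$

and moves toward $(x+\delta,\lambda^+)$. The matrix $M$ is a BFGS approximation of $\nabla^2_{xx}\ell$.

Three features of that work lead to our question. First, under strict complementarity, the outer iterates converge to the analytic center of the primal-dual solution set if each barrier problem is solved to accuracy $o(\mu)$ [2, Theorem 5.3]. Second, $M$ can be passed from one barrier problem to the next, since $\ell$ does not involve $\mu$. Third, the strong convexity required by the theory can be supplied by an inactive ball constraint. It is then natural to keep the matrix, take one iteration for each value of $\mu$, and multiply $\mu$ by a fixed $\theta\in(0,1)$. *Is the analytic center still the limit?*

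There is a reason for doubt. If all the curvature comes from inactive constraints, $\nabla^2_{xx}\ell$ is of order $\mu$, through the multipliers. Each reduction of $\mu$ then inflates $M$, relative to the Hessian, by $1/\theta$ in every direction, while an update corrects it along one direction.

We study this situation (Assumption 2.1) for starts near the end of the central path (Definition 2.2). For every $\theta$, unit steps are accepted and the distance to the solution set is $O(\theta^k)$. With exact Hessians the limit is always the center. With BFGS, the dimension $d$ of the primal solution set matters.

- The limit is the center whenever
$$\theta+(1-\theta^d)^2<\theta^{d-1}+\theta^d. \tag{1.3}$$
This holds if $d=1$, if $d=2$ and $\theta>(\sqrt5-1)/2$, or if $\theta^d\ge2-\sqrt2$ (Theorem 4.2).
- If $d\ge2$ and $\theta<(3-\sqrt5)/2\approx0.38$, every problem of the class has open sets of starts, arbitrarily near the center, that lead to another solution (Theorem 5.1). This range contains the customary values $0.1$ and $0.2$.
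- For a linear function on a half-ball, the center can be missed for all but finitely many $\theta$ with $\theta^{d-1}+\theta^d<1$ (Theorem 6.4). For $d=2$ this matches (1.3).

Thus, in the worst case, the number of iterations needed per halving of $\mu$ is of exact order $d$. We also show that a suitable rescaling of $M$ removes the restriction on $\theta$.

Convergence of the central path to the analytic center goes back to McLinden [10]. For Newton iterates on monotone linear complementarity problems, Bonnans and Gonzaga [3] showed that the center is reached when convergence is not too fast; see also [7]. Our statement on exact Hessians is of that kind and serves only for comparison. Later work on quasi-Newton interior point methods [6, 13] bounds the cost of reaching a given accuracy. We know of no result other than [2, Theorem 5.3] on which solution such a method selects.

Several ideas come from unconstrained optimization. Trace and determinant arguments are classical [4]. Rodomanov and Nesterov [12] control the gradient, measured in the quasi-Newton metric, by the decrease of the determinant. Section 4 uses an exact form of that comparison, since a lost constant would move the threshold. Powell [11] studied how slowly unit-step BFGS can remove a large eigenvalue in two variables, and our simplest stalling orbit is a counterpart of his worst case for a shrinking Hessian. Self-similar BFGS orbits were used for nonconvex counterexamples in [5, 9] and for the Euclidean norm in [8]. We construct ours in every dimension from a Perron eigenvector and a Pick matrix.

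Section 2 states the algorithm and section 3 shows that it approaches the solution set. Section 4 proves convergence to the center. Sections 5 and 6 give the two failure results.

## 2. The algorithm with one iteration per barrier problem.

Let $B$ be the set of indices $i$ such that $c_i>0$ at some primal solution. Let $N$ be the set of those such that $\lambda_i>0$ at some dual solution.

*Assumption* 2.1. (i) The functions $-c_i$ are convex and $C^2$, one of them is strongly convex, and $c(x)>0$ for some $x$. (ii) $B\cup N=\{1,\dots,m\}$. (iii) The functions $f$ and $c_i$, $i\in N$, are affine.

Solvable linear programs have strictly complementary solutions. Hence the assumption holds for any strictly feasible linear program after adding a ball constraint whose interior contains a solution.

Put $J=\nabla c_N^\top$, $T=\ker J$, and $\Phi(x)=-\sum_{i\in B}\log c_i(x)$. The analytic center is $\hat z=(\hat x,\hat\lambda)$, where $\hat x$ minimizes $\Phi$ over the primal solutions and $\hat\lambda$ maximizes $\sum_{i\in N}\log\lambda_i$ over the dual solutions [2, Lemma 5.2]. We have $\nabla f=J^\top\hat\lambda_N$ and $c_N(x)=J(x-\hat x)$. The primal solution set is therefore $\{x\in\hat x+T:c_B(x)\ge0\}$, of dimension $d=\dim T$. We assume $d\ge1$.

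Let $e$ be the vector of ones and $\hat\Lambda=\operatorname{diag}(\hat\lambda_N)$. The optimality conditions for the two centers are

$$\nabla\Phi(\hat x)\perp T,\qquad e\in U:=\operatorname{range}(\hat\Lambda J). \tag{2.1}$$

The algorithm uses the merit function of [1, 2] and the BFGS formula:

$$\psi_\mu(z)=f(x)+\lambda^\top c(x)-\mu\sum_{i}\log\big(\lambda_ic_i(x)^2\big),\qquad \operatorname{BFGS}(M,\delta,\gamma)=M-\frac{M\delta\delta^\top M}{\delta^\top M\delta}+\frac{\gamma\gamma^\top}{\gamma^\top\delta}.$$

ALGORITHM $S_\theta$ (one iteration).

0. A number $\mu_k>0$, a strictly feasible $z_k$, and a matrix $M_k\succ0$ are given.
1. Set $\mu_{k+1}=\theta\mu_k$ and solve (1.2) with $(\mu,z,M)=(\mu_{k+1},z_k,M_k)$.
2. Obtain $z_{k+1}$ by Armijo backtracking on $\psi_{\mu_{k+1}}$ along $(\delta,\lambda^+-\lambda_k)$. The first trial step is $1$ and the Armijo constant lies in $(0,\frac12]$.
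3. Set $\delta_k=x_{k+1}-x_k$, $\gamma_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$, and $M_{k+1}=\operatorname{BFGS}(M_k,\delta_k,\gamma_k)$. If $\delta_k=0$, keep $M_k$.

This is one iteration of Algorithm $A_\mu$ of [2], with $\mu=\mu_{k+1}$.

DEFINITION 2.2. *Let $0<\epsilon<1$. A triple $(\mu_0,z_0,M_0)$, with $z_0$ strictly feasible, is an $(\epsilon,\beta)$-start if*

$$0<\mu_0\le\epsilon,\quad \|z_0-\hat z\|\le\epsilon,\quad \|\operatorname{diag}(\lambda_0)c(x_0)-\mu_0e\|\le\epsilon\mu_0,\quad (1-\epsilon)\nabla^2_{xx}\ell(z_0)\preceq M_0\preceq\beta I.$$

*The factor $\theta$ is centering for the problem if, for every $\beta>0$, there is $\epsilon>0$ such that $z_k\to\hat z$ from every $(\epsilon,\beta)$-start.*

Since $\nabla^2_{xx}\ell(z_0)=O(\mu_0)$, any fixed positive definite matrix satisfies the lower bound when $\mu_0$ is small.

We shall use three known properties of $M_+=\operatorname{BFGS}(M,\delta,A\delta)$, where $M,A\succ0$ (see [4] and [12, Lemma 3.1]):

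$$\operatorname{tr}M_+\le\operatorname{tr}M-\frac{\|M\delta\|^2}{\delta^\top M\delta}+\|A\|,\qquad \frac{\det M_+}{\det M}=\frac{\delta^\top M_+\delta}{\delta^\top M\delta}, \tag{2.2}$$

$$M\succeq\tau A\ \text{ with }\ 0<\tau\le1\quad\Longrightarrow\quad M_+\succeq\tau A. \tag{2.3}$$

## 3. Local convergence to the solution set.

The algorithm commutes with linear changes of variables, which alter $\epsilon$ and $\beta$ only by constant factors. In sections 3–5 we therefore assume $\nabla^2\Phi(\hat x)=I$. Then $I=\hat A+\hat K$, where

$$\hat A=-\sum_{i\in B}\frac{\nabla^2c_i(\hat x)}{c_i(\hat x)}\succ0,\qquad \hat K=\sum_{i\in B}\frac{\nabla c_i(\hat x)\nabla c_i(\hat x)^\top}{c_i(\hat x)^2}.$$

Let the columns of $Z$ be an orthonormal basis of $T$, and let $\delta^\perp$ denote the component of $\delta$ orthogonal to $T$. Products and quotients of vectors are taken componentwise. We use the scaled variables

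$$v_k=\lambda_{k,B}\,c_B(x_k)/\mu_k,\qquad y_k=(\sigma_k,l_k)=\big(\hat\Lambda c_N(x_k)/\mu_k,\ \hat\Lambda^{-1}\lambda_{k,N}\big),\qquad \hat y=(e,e).$$

Note that $\sigma_k\in U$. We also set

$$K_k=\sum_{i\in B}v_{k,i}\frac{\nabla c_i(x_k)\nabla c_i(x_k)^\top}{c_i(x_k)^2},\qquad W_k=\frac{M_k}{\mu_{k+1}}+\frac{K_k}\theta,$$

$$g_k=Z^\top\nabla\Phi(x_k),\qquad a_k=g_k^\top(Z^\top W_kZ)^{-1}g_k,$$

$$A_k=-\sum_{i\in B}\frac{v_{k+1,i}}{c_i(x_{k+1})}\int_0^1\nabla^2c_i(x_k+t\delta_k)\,dt,\qquad G_k=\int_0^1\nabla^2\Phi(x_k+t\delta_k)\,dt.$$

By Assumption 2.1(iii), $\gamma_k=\mu_{k+1}A_k\delta_k$. Eliminating $\lambda_B^+$ from (1.2) gives

$$\mu_{k+1}\big(W_k\delta+\nabla\Phi(x_k)\big)=J^\top\hat\Lambda(l^+-e),\qquad\text{hence}\qquad Z^\top W_k\delta=-g_k. \tag{3.1}$$

Here a superscript $+$ denotes the value after a unit step. With $h=\hat\Lambda J\delta/\mu_k\in U$, the remaining equations give

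$$\sigma^+=\frac{\sigma+h}\theta,\qquad l^+=\frac{\theta e-lh}{\sigma},\qquad v_i^+=\frac{c_i(x+\delta)}{c_i(x)}\Big(1-\frac{v_i\nabla c_i(x)^\top\delta}{\theta c_i(x)}\Big). \tag{3.2}$$

The first lemma handles the active constraints. We write $P_U$ for the orthogonal projector on $U$.

LEMMA 3.1. *There are a norm $|\cdot|$ and constants $\tau<1$ and $C$ such that*
$$|y^+-\hat y|\le\tau|y-\hat y|+C\|P_U(l^+-e)\|$$
*whenever $y-\hat y$ and $P_U(l^+-e)$ are small enough.*

*Proof.* Given $y$ near $\hat y$ and $\zeta=P_U(l^+-e)$, the projection on $U$ of the second equation in (3.2) is a positive definite linear system for $h\in U$. Thus $y^+$ is a smooth function of $(y,\zeta)$. At $(\hat y,0)$, (2.1) gives $h=(\theta-1)e$ and $y^+=\hat y$.

Differentiating there with $\zeta$ fixed gives $\theta\dot\sigma^++\dot l^+=(1-\theta)\dot l$, with $\dot\sigma^+\in U$ and $\dot l^+\perp U$. The derivative in $y$ is therefore
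$$(\dot\sigma,\dot l)\mapsto(1-\theta)\big(\theta^{-1}P_U\dot l,\ (I-P_U)\dot l\big).$$
Its spectral radius is at most $1-\theta$, so it is a contraction in some norm. ∎

PROPOSITION 3.2. *Suppose that Assumption 2.1 holds, and let $\theta\in(0,1)$ and $\beta>0$. There is a constant $C$ with the following property. For every $\eta>0$ there is $\epsilon>0$ such that, from any $(\epsilon,\beta)$-start, Algorithm $S_\theta$ takes only unit steps and, for all $k$,*

$$\max\big(\|x_k-\hat x\|,\|A_k-\hat A\|,\|K_k-\hat K\|,\|G_k-I\|\big)\le\eta, \tag{3.3}$$

$$M_{k+1}\succeq\mu_{k+1}A_k,\quad M_k\preceq CI,\quad \|\delta_k^\perp\|\le C\mu_k,\quad 0\le\delta_k^\top W_k\delta_k-a_k\le C\mu_k. \tag{3.4}$$

*Moreover, $\Phi(x_k)$ converges, $v_k\to e$, and $\lambda_k\to\hat\lambda$. The distance from $x_k$ to the solution set is $O(\mu_k)$. Finally, $\delta_k$, $a_k$, and $\|M_k\delta_k\|^2/\delta_k^\top M_k\delta_k$ (read as $0$ if $\delta_k=0$) tend to zero.*

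*Proof.* We choose a small $\rho>0$, and then $\epsilon\le\rho^4$ small in terms of $\rho$. The constants $C$ depend on neither. We show by induction that the steps before iteration $k$ are unit steps and that

$$\|x_k-\hat x\|\le\rho^2,\quad \|v_k-e\|\le\rho,\quad |y_k-\hat y|\le\rho,\quad M_k\succeq\theta^{-1/2}\mu_{k+1}\hat A,\quad \operatorname{tr}M_k\le n\beta+1. \tag{3.5}$$

For $k=0$ this follows from Definition 2.2. Assume it up to $k$, and drop that index.

*Size of the step.* We have $W\succeq\theta^{-1/2}(\hat A+K)\succeq\theta^{-1/4}I$ and $\|W\|\le C/\mu$. Multiplying (3.1) by $\delta$ gives

$$\theta\,\delta^\top W\delta+\sum_{i\in N}\frac{l_i}{\sigma_i}h_i^2=h^\top(\theta e/\sigma-e)-\theta\nabla\Phi(x)^\top\delta.$$

Hence $\delta$ and $h$ are bounded, so $\|\delta^\perp\|\le C\mu$ and $\|\delta^\perp\|_W^2\le C\mu$. By (3.1), the $W$-orthogonal projection of $\delta$ on $T$ has squared $W$-norm $a$. Therefore $0\le\delta^\top W\delta-a\le C\mu$. Since $a\le\|g\|^2\le C\rho^4$, we get $\|\delta\|\le C\rho^2$.

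*The new point.* The last bounds give $\mu\|W\delta\|\le C\sqrt\mu$. As $J^\top\hat\Lambda$ has kernel $U^\perp$, (3.1) yields

$$\|P_U(l^+-e)\|\le C\sqrt\mu. \tag{3.6}$$

So $|y^+-\hat y|\le\rho$ by Lemma 3.1. By (3.2), $\|v^+-e\|\le C\|\delta\|\le\rho$. In particular, the unit step is strictly feasible.

*The line search.* Write $f(x)=f(\hat x)+\mu\,e^\top\sigma$. As $\rho\to0$, we have $\delta\to0$ and $h\to(\theta-1)e$, and the old and new scaled variables tend to $e$, all uniformly in $k$. After division by $\theta\mu$, the decrease of $\psi_{\theta\mu}$ along the unit step and the negative of its initial slope tend respectively to

$$(m+|N|)\big(\theta^{-1}-1+\log\theta\big)\qquad\text{and}\qquad (m+|N|)(1-\theta)^2/\theta.$$

Their ratio is $\sum_{j\ge2}(1-\theta)^{j-2}/(j(j-1))>\frac12$. The unit step is thus accepted.

*The new matrix.* For small $\rho$, (3.3) holds at $k$ and $\theta^{1/2}\hat A\preceq A_k\preceq\theta^{-1/2}\hat A$. Then $M_k\succeq\mu_{k+1}A_k$, and (2.3) gives
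$$M_{k+1}\succeq\mu_{k+1}A_k\succeq\theta^{-1/2}\mu_{k+2}\hat A.$$
Summing (2.2) gives

$$\operatorname{tr}M_{k+1}+\sum_{j\le k}\frac{\|M_j\delta_j\|^2}{\delta_j^\top M_j\delta_j}\le n\beta+C\epsilon\le n\beta+1. \tag{3.7}$$

*Descent of $\Phi$.* By (3.1),
$$\nabla\Phi(x)^\top\delta=-\delta^\top W\delta+(\delta^\perp)^\top(W\delta+\nabla\Phi(x))\le-\tfrac34\delta^\top W\delta+C\mu.$$
Since $\nabla^2\Phi\preceq\theta^{-1/4}I\preceq W$ along the step,

$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac14\delta_k^\top W_k\delta_k+C\mu_k. \tag{3.8}$$

Summation gives $\Phi(x_{k+1})\le\Phi(\hat x)+C\epsilon$. On the other hand, (2.1) and $\|J(x_{k+1}-\hat x)\|\le C\mu_k$ give
$$\Phi(x_{k+1})\ge\Phi(\hat x)-C\epsilon+\tfrac14\|x_{k+1}-\hat x\|^2.$$
Thus $\|x_{k+1}-\hat x\|\le\rho^2$ for small $\epsilon$, which completes the induction.

By (3.8), $\Phi(x_k)$ converges and $\delta_k^\top W_k\delta_k\to0$. Hence $\delta_k\to0$, $a_k\to0$, and $v_k\to e$. Lemma 3.1 and (3.6) give $y_k\to\hat y$, which yields the claims on $\lambda_k$ and on the distance. The last limit follows from (3.7). ∎

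COROLLARY 3.3. *Suppose that Assumption 2.1 holds. If $M_k$ is replaced by $\nabla^2_{xx}\ell(z_k)$ for all $k$, every $\theta\in(0,1)$ is centering.*

*Proof.* The matrix bounds in (3.5) now follow from the other three bounds, and the rest of the induction is unchanged. Since $W_k$ is bounded, $a_k\to0$ implies $g_k\to0$. The only stationary point of $\Phi$ on $\hat x+T$ is $\hat x$. ∎

## 4. Convergence to the analytic center.

With BFGS updates, $W_k$ can be unbounded, and $a_k\to0$ no longer implies $g_k\to0$. We shall compare the decrease of $a_k$ with the growth of a determinant. Put
$$\Gamma(q)=\theta-q+(1-q)^2,$$
so that (1.3) reads $\Gamma(\theta^d)<\theta^{d-1}$.

LEMMA 4.1. *If (1.3) holds, there is $t\in(0,1)$ such that*
$$\max_{0\le q\le\theta}\ \theta^{-d}q^t\big(\theta\Gamma(q)\big)^{1-t}<1.$$

*Proof.* On $[0,\theta]$, the function $\Gamma$ decreases and is at least $(1-\theta)^2$. The derivative of $q\Gamma'/\Gamma$ has the sign of $(4q-3)\Gamma-q(3-2q)^2$. This is clearly negative for $q\le\frac34$. It is also negative for $q>\frac34$, where $\Gamma\le\frac5{16}$ and $q(3-2q)^2\ge\frac34$.

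Choose $t\in(0,1)$ so that the decreasing function $t+(1-t)q\Gamma'/\Gamma$ vanishes at $q=\theta^d$. The maximum is attained there and equals $(\theta^{1-d}\Gamma(\theta^d))^{1-t}<1$. ∎

THEOREM 4.2. *Suppose that Assumption 2.1 and inequality (1.3) hold. Then $\theta$ is centering.*

*Proof.* Take a run covered by Proposition 3.2, with $\eta$ small, and suppose that $x_k\not\to\hat x$. All limit points lie in $\hat x+T$ and have the same value of $\Phi$. Hence none of them is $\hat x$, and $\liminf\|g_k\|>0$. In particular $\delta_k\ne0$ for large $k$.

Omitting the index $k$, put $\tilde M=M_k/\mu_{k+1}$ and

$$L=Z^\top\tilde MZ,\quad b=\delta^\top\tilde M\delta,\quad q=\frac{\delta^\top A\delta}b,\quad u=\frac{Z^\top\tilde M\delta}{\sqrt b},\quad w=\frac{Z^\top A\delta}{\sqrt{qb}}.$$

The update reads $\theta L_{k+1}=L-uu^\top+ww^\top$. Let $\langle\cdot,\cdot\rangle$ be the inner product defined by $L^{-1}$.

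Since $\delta_k\to0$ and $v_k\to e$, the matrices $A_k-A_{k-1}$, $K_{k+1}-K_k$, and $G_k-A_k-K_k$ tend to zero. By (3.4), $A\preceq(\theta+o(1))\tilde M$. Therefore $\tilde M^{-1}$ and $L^{-1}$ are bounded, $\|\delta\|=O(\sqrt b)$, and

$$q\le\theta+o(1),\qquad \langle w,w\rangle\le\theta+o(1). \tag{4.1}$$

We first show that the motion orthogonal to $T$ is negligible. By (3.1),
$$\frac{\|M\delta\|^2}{\delta^\top M\delta}\ge\frac{\mu_{k+1}}b\,\|g+Z^\top K\delta/\theta\|^2.$$
The left side tends to zero, so $\mu_k=o(b)$. Let $s=\sqrt b\,ZL^{-1}u$ be the $\tilde M$-orthogonal projection of $\delta$ on $T$. Then
$$\|\delta-s\|^2_{\tilde M}\le\|\delta^\perp\|_{\tilde M}^2=O(\mu_k)=o(b).$$
It follows that

$$\langle u,u\rangle=\frac{\|s\|_{\tilde M}^2}b=1+o(1),\qquad \langle u,w\rangle=\frac{s^\top A\delta}{\sqrt{b\,\delta^\top A\delta}}=\sqrt q+o(1). \tag{4.2}$$

Next, $g_{k+1}=g+Z^\top G\delta=-Z^\top(W-G)\delta$, so that
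$$g_{k+1}=-\sqrt b\,r-\frac{1-\theta}\theta Z^\top K_{k+1}s,\qquad\text{where } r=u-\sqrt q\,w+o(1).$$
For $P\succ0$ and $Q\succeq0$, the Cauchy–Schwarz inequality gives
$$(\xi+Q\zeta)^\top(P+Q)^{-1}(\xi+Q\zeta)\le\xi^\top P^{-1}\xi+\zeta^\top Q\zeta.$$
Apply this with $P=L_{k+1}$ and $Q=Z^\top K_{k+1}Z/\theta$. With $b'=s^\top K_{k+1}s/\theta$, and using (3.4) for $a_k$, we obtain

$$a_{k+1}\le b\,r^\top L_{k+1}^{-1}r+(1-\theta)^2b',\qquad a_k=b+b'+o(b). \tag{4.3}$$

Let $D=\det(\theta L_{k+1})/\det L$. The determinant and inversion formulas for a rank-two correction give

$$D=(1-\langle u,u\rangle)(1+\langle w,w\rangle)+\langle u,w\rangle^2,$$

$$\begin{aligned}D\,r^\top(\theta L_{k+1})^{-1}r={}&D\langle r,r\rangle+(1+\langle w,w\rangle)\langle u,r\rangle^2\\&-(1-\langle u,u\rangle)\langle w,r\rangle^2-2\langle u,w\rangle\langle u,r\rangle\langle w,r\rangle.\end{aligned}$$

Both right sides are polynomials in bounded quantities. By (4.2) they equal $q+o(1)$ and $\langle w,w\rangle-q+(1-q)^2+o(1)$, respectively. By (4.1) we may replace $q$ with $\min(q,\theta)$ at a cost $o(1)$. Then (4.3) gives

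$$D\,\frac{a_{k+1}}{a_k}\le\max\big(\theta\Gamma(q),\ q(1-\theta)^2\big)+o(1). \tag{4.4}$$

The maximum equals $\theta\Gamma(q)$, since $q\le\theta$ and $\Gamma(q)\ge(1-\theta)^2$.

Take $t$ from Lemma 4.1 and set $V_k=a_k^{1-t}\det L_k$. Then
$$\frac{V_{k+1}}{V_k}=\theta^{-d}D^t\Big(D\frac{a_{k+1}}{a_k}\Big)^{1-t}\le\theta^{-d}q^t(\theta\Gamma(q))^{1-t}+o(1),$$
so $V_k\to0$.

However, the eigenvalues of $L_k$ are bounded away from zero. Hence so is $\det L_k$, and $\|Z^\top W_kZ\|\le C\det L_k$. This gives $a_k\det L_k\ge\|g_k\|^2/C$. Thus $V_k=(a_k\det L_k)^{1-t}(\det L_k)^t$ is bounded away from zero, a contradiction. ∎

Inequality (1.3) always holds for $d=1$. For $d=2$ it reduces to $\theta+\theta^2>1$. In general, put $Q=\theta^d$. Since $\theta-Q/\theta<1-Q$, it suffices that $Q^2-4Q+2\le0$, that is, $\theta^d\ge2-\sqrt2$. This covers $\theta\ge2^{-1/(1.3d)}$.

Smaller factors become safe if the matrix is shrunk.

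COROLLARY 4.3. *Suppose that Assumption 2.1 holds and let $\theta\in(0,1)$. Choose $\vartheta\in[\theta,1)$ with $\vartheta^d>\max(0.63,1-\theta)$. If $M_{k+1}$ is multiplied by $\theta/\vartheta$ at the end of Step 3, then $\theta$ is centering.*

*Proof.* In the proof of Proposition 3.2, replace $\theta^{\pm1/2}$ and $\theta^{-1/4}$ by the same powers of $\vartheta$. The conclusions persist, except that now $M_{k+1}\succeq\mu_{k+2}A_k/\vartheta$.

In the preceding proof, the update becomes $\vartheta L_{k+1}=L-uu^\top+ww^\top$, and $\vartheta$ replaces $\theta$ in (4.1) and in $D$. Relations (4.2) and (4.3) are unchanged. The first term of the maximum in (4.4) becomes $\vartheta(\vartheta-q+(1-q)^2)\le(1-q)(2-q)$. Since $q(1-q)(2-q)\le2/\sqrt{27}<0.63^2$, the choice $t=\frac12$ gives
$$V_{k+1}/V_k\le\vartheta^{-d}\max(0.63,1-\theta)+o(1),$$
and the same contradiction follows. ∎

## 5. Stalling on a line.

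We return to the unscaled algorithm. Steps along a direction whose curvature has been learned shrink like $(1-\theta)^k$, whereas the other components shrink like $\theta^k$. We show that, if $\theta<(1-\theta)^2$, the update may never learn a second direction.

THEOREM 5.1. *Suppose that Assumption 2.1 holds, $d\ge2$, and $\theta<(3-\sqrt5)/2$. There is $\beta$ such that, for every $\epsilon\in(0,1)$, the $(\epsilon,\beta)$-starts contain a nonempty open set from which $x_k$ converges to a solution other than $\hat x$.*

*Proof.* Choose $\tau\in(\sqrt\theta,1-\theta)$, and put $\varrho=\theta/\tau^2<1$ and $\beta=2$. Let $\eta$ be small, and reduce $\epsilon$ so that Proposition 3.2 applies. The constants below do not depend on $\eta$ or $\epsilon$. Define
$$\Delta_k=\frac{\|\delta_{k-1}\|^2\det M_k}{\delta_{k-1}^\top M_k\delta_{k-1}}.$$
With a suitable fictitious step $\delta_{-1}$, we shall prove that, for all $k\ge0$,

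$$\Delta_k>\tfrac12,\qquad \mu_k<\eta\varrho^k\|\delta_{k-1}\|^2,\qquad \left|\frac{\nabla\Phi(x_k)^\top\delta_{k-1}}{\|\delta_{k-1}\|^2}+\frac{1-\theta}\theta\right|<\sqrt\eta. \tag{5.1}$$

*The start.* Take orthonormal $u_1,u_2\in T$ and put $x^*=\hat x+\rho(u_1+u_2)$, with $\rho>0$ small. Then $\nabla\Phi(x^*)^\top u_1=\rho+o(\rho)\ne0$. By (2.1) there is $x^\circ$ with $\hat\Lambda Jx^\circ=e$. Set

$$\delta_{-1}=-\frac\theta{1-\theta}\big(\nabla\Phi(x^*)^\top u_1\big)u_1,\qquad x_0=x^*+\mu_0x^\circ,$$
$$\lambda_0=\mu_0e/c(x_0),\qquad M_0=\operatorname{BFGS}(I,u_1,\mu_0\hat Au_1).$$

By (2.2) and (2.3), $\Delta_0=1$ and $M_0\succeq\mu_0\hat A$. For small $\rho$, and then small $\mu_0$, the inequalities of Definition 2.2 and of (5.1) hold strictly.

Keep $\delta_{-1}$ fixed. These inequalities persist on an open neighborhood of this start. We take it small enough that $\Delta_0>\frac34$, that $u_2^\top(x_0-\hat x)>\rho/2$, and that $M_0\delta_{-1}=\mu_0A_{-1}\delta_{-1}$ for a symmetric $A_{-1}$ within $\eta$ of $\hat A$.

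*The induction.* Assume (5.1) up to $k$, drop that index, and write $\delta_-=\delta_{k-1}$. The secant equation is $M\delta_-=\mu A_{k-1}\delta_-$. Decompose
$$\delta=t\delta_-+w,\qquad w^\top A_{k-1}\delta_-=0=w^\top M\delta_-.$$
Then $\|t\delta_-\|\le C\|\delta\|$, and the distance from $w$ to the line $\mathbb R\delta_-$ is at least $\|w\|/C$. The Schur complement of $M$ relative to this line has determinant $\Delta_k>\frac12$ and is bounded above. Its eigenvalues are thus bounded below, and $w^\top Mw\ge\|w\|^2/C$.

Put $\tilde\mu=(1+|t|)\mu$. By (3.4), (3.1), and the secant equation,
$$\|w^\perp\|\le C\tilde\mu,\qquad \|Z^\top M\delta\|\le C\mu,\qquad \|M\delta\|\le C(\mu+\|w\|).$$
Hence $\|w\|^2\le Cw^\top M\delta\le C\tilde\mu(\mu+\|w\|)$. So $w$ and $M\delta$ are $O(\tilde\mu)$.

The vector $W\delta+\nabla\Phi(x)$ is orthogonal to $T$, and both $\delta^\perp$ and $\delta_-^\perp$ are $O(\mu)$. Therefore

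$$\delta_-^\top(W\delta+\nabla\Phi(x))=O(\tilde\mu),\qquad \delta^\top(W\delta+\nabla\Phi(x))=O(\tilde\mu). \tag{5.2}$$

Also,
$$\theta\,\delta_-^\top W\delta=\delta_-^\top(A_{k-1}+K)\delta=t\|\delta_-\|^2(1+O(\eta))+O(\tilde\mu).$$
With (5.1) and (5.2), this gives $t=1-\theta+O(\sqrt\eta)$. For small $\eta$ we thus have $0<t\le1-\theta/2$, $\|w\|\le C\mu$, and $\|\delta\|\ge\tau\|\delta_-\|$. The second inequality in (5.1) follows at $k+1$.

Next,
$$\delta^\top M\delta=t^2\delta_-^\top M\delta_-+O(\mu^2),\qquad \|\delta\|^2=t^2\|\delta_-\|^2+O(\mu).$$
By (2.2), $\Delta_{k+1}=\|\delta\|^2\det M/\delta^\top M\delta=\Delta_k(1+O(\eta\varrho^k))$. Multiplying these estimates from $0$ to $k$ gives $\Delta_{k+1}>\frac12$ for small $\eta$. Finally, by (5.2),
$$\nabla\Phi(x_{k+1})^\top\delta=\delta^\top(G-W)\delta+O(\mu)=\big(1-\theta^{-1}+O(\eta)\big)\|\delta\|^2.$$
This gives the third inequality at $k+1$.

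*The limit.* We have $\delta_k=t_k\delta_{k-1}+O(\mu_k)$ with $0<t_k\le1-\theta/2$. So $x_k$ converges, and its limit is a solution by Proposition 3.2. Since $u_2^\top\delta_{-1}=0$, we also get $\sum_k|u_2^\top\delta_k|\le C\mu_0$. If $\mu_0$ was taken with $C\mu_0<\rho/2$, the limit is not $\hat x$. ∎

## 6. Stalling along a spiral.

For larger $\theta$, the steps can rotate in a subspace orthogonal to the direction of the center. We exhibit this on the problem

$$\min x_{(d)}\quad\text{subject to}\quad c_1(x)=x_{(d)}\ge0,\quad c_2(x)=\tfrac12(1-\|x\|^2)\ge0, \tag{6.1}$$

where $x=(x_{(0)},\dots,x_{(d)})$. It satisfies Assumption 2.1, its solution set has dimension $d$, and $\hat z=(0,(1,0))$.

The rotation will be determined by a polynomial $P(X)=\sum_{j=0}^p\pi_j(-X)^j$ with $\pi_p=1$. We write $P^*(X)=(-X)^pP(1/X)$. The left side of the next identity is, up to signs, a step of the Szegő recursion.

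LEMMA 6.1. *For $p\ge0$, $\theta\in(0,1)$, and $\alpha\in(0,1]$, there is a unique pair of a number $\kappa=\kappa_p(\alpha,\theta)>0$ and a polynomial $P$ as above, with all $\pi_j>0$, such that*

$$\kappa P^*(X)-XP(X)=\theta^p(\alpha-X)P(X/\theta). \tag{6.2}$$

*The function $\kappa_p$ is continuous and nondecreasing in each variable. It satisfies $\kappa_p\le\alpha\theta^p$ and $\kappa_{p+1}(1,\theta)=\kappa_p(\theta,\theta)$. If $\alpha<1$, the roots of $P$ lie in the open unit disk.*

*Proof.* With $\pi_{-1}=0$, identity (6.2) is equivalent to

$$\alpha\theta^{p-j}\pi_j-(1-\theta^{p-j+1})\pi_{j-1}=\kappa\,\pi_{p-j}\qquad(0\le j\le p). \tag{6.3}$$

The inverse of the bidiagonal matrix on the left has positive entries on and below the diagonal, all nonincreasing in $\alpha$ and $\theta$. Reversing its columns gives a nonnegative matrix whose last row and last column are positive, hence an irreducible one. Equation (6.3) says that $(1/\kappa,\pi)$ is its Perron eigenpair. This gives existence, uniqueness, continuity, and monotonicity.

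If $P$ solves (6.2) with $\alpha=\theta$, then $(1-X)P$ solves it in degree $p+1$ with $\alpha=1$ and the same $\kappa$.

By (6.3), $\pi_{j-1}\le\alpha\pi_j/(1-\theta)$, so the roots of $P$ tend to zero with $\alpha$. Suppose that a root $X_0$ first reaches the unit circle at some $\alpha<1$. Then $P^*(X_0)=0$, and (6.2) makes $X_0/\theta$ a root of $P$ outside the closed disk, which is impossible. Hence $\pi_0\le1$, also at $\alpha=1$ by continuity, and $\kappa=\alpha\theta^p\pi_0\le\alpha\theta^p$. ∎

The next lemma produces a BFGS step that reproduces its data, up to a rotation and a change of scale.

LEMMA 6.2. *Suppose that $\alpha\in(\theta,1)$, $\alpha\ne\sqrt\theta$, and*

$$\kappa_p(\alpha,\theta)+\theta^p\min(\alpha^2,\theta)=1. \tag{6.4}$$

*Put $r=\max(\alpha,\theta/\alpha)\in(\sqrt\theta,1)$. Let $(\varsigma,g_0)=(r,1)$ if $\alpha<\sqrt\theta$, and $(\varsigma,g_0)=(\sqrt\theta,0)$ otherwise. There are a real orthogonal matrix $R$ of order $p+1$, a real matrix $L\succ0$ of order $p+2$, and real vectors $g=(g_0,g')$ and $s=(s_0,s')$ with $s'\ne0$, such that*

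$$Ls=-g,\qquad g'+s'=rRg',\qquad \operatorname{BFGS}\big(L,s,(0,s')\big)=\theta\,\Omega L\Omega^\top, \tag{6.5}$$

*where $\Omega=\operatorname{diag}(1/\varsigma,R)$.*

*Proof.* Call $\alpha<\sqrt\theta$ case I and $\alpha>\sqrt\theta$ case II. Put $q=1-\kappa$. Then $q=\theta^{p+2}/r^2$ in case I and $q=\theta^{p+1}$ in case II.

*The nodes.* By Lemma 6.1, $\Theta=XP/P^*$ is a Blaschke product of degree $p+1$. So $\Theta=1$ has $p+1$ distinct roots $X_1,\dots,X_{p+1}$ on the unit circle, and $\nu_j=1/(X_j\Theta'(X_j))>0$. Partial fractions give
$$F(X):=\frac{P^*(X)}{P^*(X)-XP(X)}=\sum_{j=1}^{p+1}\frac{\nu_j}{1-X\bar X_j}.$$
Put $X_0=1/r$ and $w_j=(1-rX_j)/\sqrt q$. Let $\mathcal I=\{0,\dots,p+1\}$ in case I and $\mathcal I=\{1,\dots,p+1\}$ in case II. Define
$$\Pi_{ij}=\frac{1-w_i\bar w_j}{1-\theta X_i\bar X_j}\qquad(i,j\in\mathcal I).$$

*Positivity of $\Pi$.* Consider
$$b(X)=\frac{\theta^{p+1}X(\alpha-\theta X)P(X)}{\sqrt q\,(r-\theta X)P^*(\theta X)}.$$
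It is the product of $\sqrt\theta X$, of $\theta^{p/2}P(X)/P^*(\theta X)$, and, in case I, of $\sqrt\theta(1-rX)/(r-\theta X)$. Hence $b$ is a Blaschke product of degree $|\mathcal I|$ for the disk $|X|<\theta^{-1/2}$, which contains the nodes.

Reversing the coefficients in (6.2) gives
$$P^*(X)-\kappa XP(X)=(1-\alpha X)P^*(\theta X).$$
For $j\ge1$ this yields $qX_jP(X_j)=(1-\alpha X_j)P^*(\theta X_j)$. In both cases, therefore,
$$b(X_j)=\frac{\theta^{p+1}(\alpha-\theta X_j)(1-\alpha X_j)}{q^{3/2}(r-\theta X_j)}=w_j.$$
In case I we also have $b(X_0)=0=w_0$.

So $\Pi$ is the Pick matrix of a Blaschke product of degree $|\mathcal I|$ at $|\mathcal I|$ distinct points. It is classical that such a matrix is positive definite. Indeed, it is the Gram matrix of the point evaluations on the associated model space, which consists of the polynomials of degree less than $|\mathcal I|$ divided by a fixed denominator.

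*The secant data.* Put $\phi_j=q\nu_j/(1-r\bar X_j)$ for $j\ge1$, and $\phi_0=1-qF(r)$. Then $\sum_{j\ge0}\phi_j=1$. By (6.2),
$$1-qF(X)=\frac{\theta^p(\alpha-X)P(X/\theta)}{P^*(X)-XP(X)},$$
so $\phi_0=0$ in case II. Using partial fractions again,

$$\sum_{j\in\mathcal I}\frac{\phi_j}{1-\theta X\bar X_j}=\frac{r-q\theta XF(\theta X)}{r-\theta X}=1+\sqrt q\,b(X)F(\theta X),$$
$$\sum_{j\in\mathcal I}\frac{\phi_j\bar w_j}{1-\theta X\bar X_j}=\sqrt q\,F(\theta X).$$

Evaluation at the nodes gives $\Pi\phi=e$.

Set $s_0=-\phi_0$. For $j\ge1$ set $g_j=\sqrt{\nu_j}/w_j$ and $s_j=-\sqrt{q\nu_j}$, so that $g_j+s_j=rX_jg_j$. For $i,j\in\mathcal I$ let $L_{ij}=g_i\Pi_{ij}\bar g_j$. In case II, complete $L$ by a diagonal block $L_{00}=1$. Then $L$ is Hermitian positive definite.

Since $\bar g_js_j=-\phi_j$, we have $Ls=-g$ and $s^{\mathsf H}Ls=1$. The vector $y=(0,s')$ satisfies $y_j=-\sqrt q\,w_jg_j$ and $y^{\mathsf H}s=qF(0)=q$. For $i,j\in\mathcal I$, the updated matrix $L-gg^{\mathsf H}+yy^{\mathsf H}/q$ thus has entries
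$$g_i\bar g_j(\Pi_{ij}-1+w_i\bar w_j)=\theta X_i\bar X_jL_{ij}.$$
In case II, its row and column $0$ are unchanged. This is the Hermitian form of (6.5), with $R=\operatorname{diag}(X_1,\dots,X_{p+1})$. Conjugate nodes carry conjugate data, so a unitary change of coordinates within each conjugate pair makes everything real. ∎

To turn this step into a run of the algorithm, we use a standard Lyapunov–Perron argument.

LEMMA 6.3. *Let $\Psi$ be $C^1$ near $(Y^*,0)$, with $\Psi(Y^*,0)=Y^*$. Let the vectors $\varepsilon_k$ tend to zero r-linearly. Then there is a sequence $Y_k\to Y^*$ such that $Y_{k+1}=\Psi(Y_k,\varepsilon_k)$ for all large $k$.*

*Proof.* Let $H=\partial_Y\Psi(Y^*,0)$. Choose $\varrho<1$, different from the moduli of the eigenvalues of $H$, such that $\varepsilon_k=o(\varrho^k)$. With $Y_k=Y^*+\varrho^k\xi_k$, the recursion becomes
$$\xi_{k+1}-\varrho^{-1}H\xi_k=h_k(\xi_k).$$
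Both $h_k(0)$ and the Lipschitz constant of $h_k$ on the unit ball tend to zero.

On bounded sequences indexed by $k\ge k_0$, the operator on the left has a right inverse whose norm is independent of $k_0$. It is obtained by summing forward on the stable subspace of $H/\varrho$ and backward on the unstable one. For large $k_0$, the contraction principle gives a solution in the unit ball. ∎

For $d\ge2$, the function $\theta\mapsto\kappa_{d-2}(\theta,\theta)+\theta^d$ increases continuously from $0$ and exceeds $1$ near $\theta=1$. Let $\theta_d$ be the point where it equals $1$. By Lemma 6.1,
$$\theta_d^{d-1}+\theta_d^d\ge1,\qquad\text{so that}\qquad \theta_d>2^{-1/(d-1)}.$$
Since $\kappa_0(\alpha,\theta)=\alpha$, we have $\theta_2=(\sqrt5-1)/2$.

THEOREM 6.4. *Let $d\ge2$. With at most $2d-3$ exceptions, no $\theta\in(0,\theta_d)$ is centering for problem (6.1). More precisely, for each nonexceptional $\theta$ there is $\beta$ such that, for every $\epsilon$, some $(\epsilon,\beta)$-start makes $x_k$ converge to a solution other than $\hat x$.*

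*Proof. Choice of $p$ and $\alpha$.* Denote the left side of (6.4) by $\chi_p(\alpha)$. Then
$$\chi_0(1)>1,\qquad \chi_{p+1}(1)=\chi_p(\theta),\qquad \chi_{d-2}(\theta)<1.$$
So (6.4) has a solution with $p\le d-2$ and $\alpha\in[\theta,1]$. Both $\chi_p(\theta)$ and $\chi_p(\sqrt\theta)$ are strictly increasing functions of $\theta$. Hence $\alpha\in\{\theta,\sqrt\theta,1\}$ occurs for at most $(d-2)+(d-1)$ values of $\theta$. We exclude these and apply Lemma 6.2.

We may assume $d=p+2$. Any further coordinates of $x$ can be set to zero, with an identity block in $M$, and they then never change.

*Scaled variables.* Fix $\rho\in(0,\frac12]$ and put $\bar c=(1-\rho^2)/2$. Let $E_0=\operatorname{diag}(\varsigma,R)$ and $E=\operatorname{diag}(E_0,\sqrt\theta)$. Denote the coordinate vectors by $e_0,\dots,e_d$. With $\mu_k=\theta^k$, describe the state by $Y=(u,t,l_1,l_2,\mathcal L)$ and the step by $S$, where

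$$x_k=\rho e_0+(r^kE_0^ku,\ \theta^kt),\qquad \lambda_k=(l_1,\ \theta^kl_2/\bar c),$$
$$M_k=\frac{\theta^{k+1}}{\bar c}(E^{-k})^\top\mathcal LE^{-k},\qquad \delta_k=r^kE^kS.$$

Writing $u=(u_0,u')$, put
$$\mathcal G=r^{-k}(E^k)^\top x_k=\big(\rho(\varsigma/r)^k+\varsigma^{2k}u_0,\ \ u',\ \ (\theta^{3/2}/r)^kt\big).$$
With an auxiliary scalar $\varpi$, system (1.2) becomes

$$\begin{aligned}
\mathcal LS+l_2^+\mathcal G&=\varpi e_d,& l_1^+&=1+(\theta/\bar c)(r\sqrt\theta)^k\varpi,\\
l_1S_d&=(\sqrt\theta/r)^k(\theta-tl_1^+),\qquad& c_2(x_k)\,l_2^+&=\bar c+r^{2k}l_2\,\mathcal G^\top S/\theta.
\end{aligned}\tag{6.6}$$

Here $2c_2(x_k)=1-(\rho+(r\varsigma)^ku_0)^2-r^{2k}\|u'\|^2-\theta^{2k}t^2$. Since $\gamma_k=\lambda_{k+1,2}\,\delta_k$, a unit step gives

$$u^+=(rE_0)^{-1}\big(u+(S_0,\dots,S_{d-1})\big),\qquad t^+=\theta^{-1}\big(t+(\theta-tl_1^+)/l_1\big),$$
$$\mathcal L^+=\theta^{-1}E^\top\operatorname{BFGS}\big(\mathcal L,\ S,\ l_2^+\operatorname{diag}(\varsigma^{2k},I,\theta^k)S\big)E.$$

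Because $\sqrt\theta<r<1$, the index $k$ enters only through finitely many geometric sequences tending to zero. (The sequence $(\varsigma/r)^k$ is either one of them or constantly $1$; its limit is $g_0$.) Collect them in $\varepsilon_k$, and write the iteration as $Y^+=\Psi(Y,\varepsilon_k)$.

*The fixed point.* At $\varepsilon=0$, the linear system (6.6) reduces to
$$l_1^+=l_2^+=1,\qquad S_d=0,\qquad \mathcal LS+\mathcal G=\varpi e_d,$$
which is nonsingular for $\mathcal L\succ0$. Define $Y^*$ by
$$u=\rho\Big(\frac{s_0}{r\varsigma-1},\ g'\Big),\qquad t=l_1=l_2=1,\qquad \mathcal L=\operatorname{diag}(L,1).$$
At this point $\mathcal G=(\rho g,0)$ and $S=(\rho s,0)$, and both denominators of the BFGS formula are positive. Thus $\Psi$ is smooth near $(Y^*,0)$, and (6.5) gives $\Psi(Y^*,0)=Y^*$.

Lemma 6.3 now provides strictly feasible unit-step iterates, for large $k$, such that
$$z_k\to(\rho e_0,(1,0)),\qquad \lambda_{k,i}c_i(x_k)/\mu_k\to1\quad(i=1,2).$$

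*The tail is a start.* Since $\|\theta^{k/2}E^{-k}\|\le1$ and $\bar c\ge\frac38$, we eventually have $M_k\preceq\beta I$ with $\beta=3\max(\|L\|,1)$. This $\beta$ does not depend on $\rho$. By (2.3),
$$\lambda_{\min}(M_{k+1})\ge\min\big(\lambda_{\min}(M_k),\ \lambda_{k+1,2}\big).$$
As $\lambda_{k,2}$ eventually decreases to zero, $M_k\succeq\lambda_{k,2}I=\nabla^2_{xx}\ell(z_k)$ for large $k$.

Given $\epsilon$, reduce it so that Proposition 3.2 applies, and take $\rho<\epsilon$. Every late triple $(\mu_k,z_k,M_k)$ is then an $(\epsilon,\beta)$-start. From it the line search accepts unit steps, so Algorithm $S_\theta$ generates the constructed sequence. Its primal limit is $\rho e_0\ne\hat x$. ∎

## 7. Discussion.

We close with a summary of the bounds and of what they leave open.

*The threshold.* Let $\theta_d^*$ be the infimum of the numbers $\theta'\ge0$ such that every $\theta\in(\theta',1)$ is centering for every problem satisfying Assumption 2.1 with a solution set of dimension $d$. Theorems 4.2 and 6.4 give

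$$\theta_1^*=0,\qquad \theta_2^*=\frac{\sqrt5-1}2,\qquad 2^{-1/(d-1)}<\theta_d\le\theta_d^*\le(2-\sqrt2)^{1/d}\quad(d\ge2).$$

These bounds do not depend on $n$, on $m$, or on the conditioning of the problem. We have not determined $\theta_d^*$ for $d\ge3$. For $d=3$, the value of $\theta_3$ and inequality (1.3) place it between $0.762$ and $0.774$. We do not know whether $\theta_d^*=\theta_d$, or what happens at the exceptional values of Theorem 6.4.

*The role of the initial matrix.* The failure theorems choose $M_0$, and they do not assert failure from $M_0=I$. The chosen matrices have an eigenvalue of order $\mu_0$. By the secant equation, so does any matrix inherited from an update made near the same part of the central path. Failure on an open set is proved only in the range of Theorem 5.1.

*Curved objectives and active constraints.* Without Assumption 2.1(iii), the Hessian of the Lagrangian can have eigenvalues of order $1$ and of order $\mu$ together. Our lower bounds remain worst-case bounds for this larger class, but Theorem 4.2 does not cover it. The rescaling of Corollary 4.3 would also shrink the part of the matrix that should persist. Finding an update that treats the two parts separately, without knowing $B$ and $N$, is an open question.

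## REFERENCES

[1] K.M. Anstreicher and J.-P. Vial, *On the convergence of an infeasible primal-dual interior-point method for convex programming*, Optim. Methods Softw., 3 (1994), pp. 273–283.

[2] P. Armand, J.Ch. Gilbert, and S. Jan-Jégou, *A feasible BFGS interior point algorithm for solving convex minimization problems*, SIAM J. Optim., 11 (2000), pp. 199–222.

[3] J.F. Bonnans and C.C. Gonzaga, *Convergence of interior point algorithms for the monotone linear complementarity problem*, Math. Oper. Res., 21 (1996), pp. 1–25.

[4] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

[5] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[6] J. Gondzio and F.N.C. Sobral, *Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming*, arXiv:2208.08771, 2022.

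[7] C.C. Gonzaga and R.A. Tapia, *On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set*, SIAM J. Optim., 7 (1997), pp. 47–65.

[8] A.S. Lewis and M.L. Overton, *Behavior of BFGS with an exact line search on nonsmooth examples*, technical report, 2008.

[9] W.F. Mascarenhas, *The BFGS method with exact line searches fails for non-convex objective functions*, Math. Program., 99 (2004), pp. 49–61.

[10] L. McLinden, *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific J. Math., 88 (1980), pp. 101–161.

[11] M.J.D. Powell, *How bad are the BFGS and DFP methods when the objective function is quadratic?*, Math. Programming, 34 (1986), pp. 34–47.

[12] A. Rodomanov and Y. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

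[13] A. Vladu, *Interior point methods with a gradient oracle*, arXiv:2304.04550, 2023.
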